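# XOR Is Strictly the Hardest Formula to Evaluate in a Noisy Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soloviev and Halpern proved that, under the uniform prior, no Boolean formula in $n$ variables needs more noisy tests than XOR before a profitable guess becomes possible. They conjectured that XOR and its negation are the only hardest formulae, and that XOR remains hardest if the agent may not abstain. We prove both conjectures in stronger forms. Under the uniform prior, every other formula is at most as hard as an XOR of $n-1$ variables. Moreover, XOR with the uniform prior is hardest among all formulae and *all priors*, both in test complexity and in the optimal expected payoff at every budget. For equally accurate tests, we also find an optimal strategy for XOR and turn it into an efficient strategy that earns the same payoff on any formula.

## 1 Introduction

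Some questions take more evidence to settle than others. Soloviev and Halpern [8] make this precise with a game in which an agent performs noisy tests on the variables of a Boolean formula, and then guesses its truth value or abstains. The *test complexity* of the formula is the smallest budget that allows a positive expected payoff. Their main theorem [8, Theorem 5.2] says that, under the uniform prior, XOR and its negation maximise test complexity.

Think of an engineer who must decide whether a device works by probing its components. She might want to treat XOR as the worst case, but the theorem leaves her with three questions.

- Her device is not described by an XOR. Is she sure to need fewer tests, and how many fewer?
- Her components fail rarely, and often together. Does the bound given by XOR still apply?
- A positive payoff may come from one very unlikely run of outcomes. Is XOR also the worst case for how much she earns, or for her chance of error if she must give a verdict?

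We answer all three. Under the uniform prior, the second-largest test complexity is exactly that of an XOR of $n-1$ variables, and it is strictly smaller than the largest (Theorem 3.3). This proves the uniqueness conjecture of [8, Section 5], with the optimal gap. The test complexity of XOR under the uniform prior also bounds that of every formula under every prior, and shorter XORs give bounds for formulae with more structure (Theorem 3.2).

We then compare payoffs. For every budget and every formula, some strategy earns on *each* truth assignment at least the optimal payoff for XOR under the uniform prior. If testing is of any use for XOR, then every formula other than XOR and its negation allows strictly more (Theorem 4.1). This proves the conjecture of [8, Section 6] on compulsory guessing. It also shows that parity is, up to negation, the unique hardest function for noisy decision trees of any given depth $k\ge n$.

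Finally, when all tests are equally accurate, it is optimal for XOR always to test a variable about which the agent is least certain (Theorem 5.1). This yields an efficient strategy with the best payoff guarantee that holds for all formulae and priors.

**Organisation.** Section 2 recalls the game and gives an identity used throughout. Section 3 treats test complexity, with the calculations for its examples in Appendix A. Section 4 treats payoffs. Section 5 describes the optimal strategy, whose optimality is proved in Appendix B. Earlier work is discussed next to the results it bears on.

## 2 Information-acquisition games and noisy copies

We write truth values as $\pm1$ and identify a formula in $v_1,\dots,v_n$ with a function $\varphi:\{\pm1\}^n\to\{\pm1\}$. For $I\subseteq[n]=\{1,\dots,n\}$, let $\chi_I(x)=\prod_{i\in I}x_i$, and let $\chi=\chi_{[n]}$. The $n$-variable XOR and its negation are the two functions $\pm\chi$. Vectors are multiplied coordinatewise.

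In the game $G(\varphi,D,k,\vec\alpha,g,b)$ of [8], nature draws a hidden assignment $x$ from the prior $D$. The agent performs $k$ tests, chosen adaptively and possibly at random. A test of $v_i$ returns $x_i$ with probability $\frac12+\alpha_i$ and $-x_i$ otherwise, independently given $x$. She then receives $g>0$ for a correct guess of $\varphi(x)$, $b<0$ for a wrong guess, and $0$ for abstaining. We write $D_u$ for the uniform prior.

A *test-outcome sequence* $S$ lists the variables tested and the outcomes seen. We consider only sequences that can occur with positive probability. By Bayes' rule, the *bias*
$$B_D(\varphi\mid S)=\mathbb E_D[\varphi(x)\mid S]$$
does not depend on the strategy that produced $S$. The better guess after $S$ has expected payoff $\frac{g+b}2+\frac{g-b}2|B_D(\varphi\mid S)|$. This is positive exactly when
$$|B_D(\varphi\mid S)|>2q,\qquad\text{where } q=\frac{b+g}{2(b-g)}. \tag{1}$$
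The agent can perform the tests of $S$ and abstain unless she sees $S$. So the test complexity $\mathrm{cpl}_D(\varphi)$ is the least length of a sequence satisfying (1). We suppress $q$ and $\vec\alpha$ in the notation.

We assume that $0\le q<\frac12$ and $0<\alpha_i\le\frac12$. If $q=\frac12$ or some $\alpha_i=0$, then XOR has infinite test complexity and is hardest for trivial reasons.

Define $\theta_i$ by $\tanh\theta_i=2\alpha_i$, and let $c_i(r)=\tanh(r\theta_i)$. For $\alpha_i=\frac12$, this means that $c_i(0)=0$ and $c_i(r)=1$ for $r\geq1$. The *net count* $m_i$ is the sum of the outcomes of the tests of $v_i$, and $|m_i|$ is its *margin*. Under $D_u$, the variables are independent given $S$, and $x_i$ has mean $\operatorname{sgn}(m_i)c_i(|m_i|)$. Hence
$$X_I:=\mathrm{cpl}_{D_u}(\chi_I)=\min\Big\{\sum_{i\in I}r_i:\ r\in\mathbb Z_{\ge0}^I,\ \prod_{i\in I}c_i(r_i)>2q\Big\}<\infty. \tag{2}$$
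When all accuracies are equal, $X_I$ depends only on $d=|I|$, and we write $X_d$.

**Definition 2.1.** For $\rho\in[0,1]^I$, a *$\rho$-copy* of $x\in\{\pm1\}^I$ is a random vector $s\in\{\pm1\}^I$ with independent coordinates of means $\rho_ix_i$. □

The noise in a copy can be cancelled, in expectation, by adding more noise and recording its parity.

**Lemma 2.2.** *Let $s$ be a $\rho$-copy of $x$, let $\xi$ be an independent $\rho$-copy of $(1,\dots,1)$, and let $t=\prod_{i\in I}\rho_i$. For every $f:\{\pm1\}^I\to\mathbb R$,*
$$\mathbb E[\chi_I(\xi)f(s\xi)]=t\,f(x).$$

*Proof.* For $z_i\in\{\pm1\}$,
$$\mathbb E\big[\xi_i\mathbf 1\{s_i\xi_i=z_i\}\big]=\mathbb E\Big[\frac{\xi_i+s_iz_i}{2}\Big]=\rho_i\mathbf 1\{x_i=z_i\}.$$
Multiplying over $i$ proves the claim when $f$ is the indicator of a point $z$. The general case follows by linearity. ∎

This identity is not new. It is the inverse of the noise operator written as a signed mixture, as in the quasi-probability method of Temme, Bravyi, and Gambetta [9]; see Rubinstein [7] for classical channels. What matters here is that the factor $t$ is exactly the correlation of $\chi_I(s)$ with $\chi_I(x)$.

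## 3 Test complexity under arbitrary priors

A formula can often be settled without learning all of its variables. The following standard notions describe this.

**Definition 3.1.** A *certificate* for $\varphi$ is a pair $(I,z)$, with $z\in\{\pm1\}^I$, such that $\varphi$ is constant on the subcube $\{x:x_I=z\}$. For $d\le n$, we say that $\varphi$ has a *partition of width $d$* if $\{\pm1\}^n$ is a disjoint union of subcubes of certificates with $|I|\le d$. □

For instance, the leaves of a decision tree of depth $d$ form a partition of width $d$.

**Theorem 3.2.** *Let $\varphi$ be a formula in $n$ variables.*

*(a) For every prior $D$, we have $\mathrm{cpl}_D(\varphi)\le X_{[n]}$.*

*(b) If $D$ is a product distribution, $x^*$ is a most likely assignment under $D$, and $(I,x^*_I)$ is a certificate for $\varphi$, then $\mathrm{cpl}_D(\varphi)\le X_I$.*

*(c) If all accuracies are equal and $\varphi$ has a partition of width $d$, then $\mathrm{cpl}_D(\varphi)\le X_d$ for every prior $D$.*

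Each bound is attained by the corresponding XOR under $D_u$. The theorem of Soloviev and Halpern is the case $D=D_u$ of (a). Part (b) gives their uniqueness conjecture in the following form.

**Theorem 3.3.** *For all $q$ and $\vec\alpha$ as above,*
$$\max_{\varphi\ne\pm\chi}\mathrm{cpl}_{D_u}(\varphi)=\max_{i}X_{[n]\setminus\{i\}}<X_{[n]}.$$
*If all accuracies are equal, the left-hand side is at most $(1-1/n)X_n$.*

Both theorems rest on one lemma. It compares the probability of a certificate with its probability after noise has been applied to the prior.

**Lemma 3.4.** *Let $D$ be any prior, $(I,z)$ a certificate for $\varphi$, and $r\in\mathbb Z_{\ge0}^I$. Set $\rho_i=c_i(r_i)$, $t=\prod_{i\in I}\rho_i$, and*
$$Q=\mathbb E_{x\sim D}\prod_{i\in I}\frac{1+\rho_i^2x_iz_i}{2}.$$
*If $\beta$ is the largest value of $|B_D(\varphi\mid S)|$ over sequences of length $\sum_i r_i$, then*
$$\beta\,Q\ \ge\ t\Pr\nolimits_D(x_I=z).$$

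*Proof.* For $s\in\{\pm1\}^I$, let $S_s$ be a sequence in which each $v_i$ with $i\in I$ is tested $r_i$ times, always with outcome $s_i$. Its likelihood given $x$ is
$$\prod_{i\in I}\Big(\frac12+\alpha_is_ix_i\Big)^{r_i}=C\prod_{i\in I}\frac{1+\rho_is_ix_i}{2},$$
where $C>0$ does not depend on $x$. So observing $S_s$ gives the same posterior as learning that a $\rho$-copy of $x_I$ equals $s$.

Now draw $x\sim D$, a $\rho$-copy $s$ of $x_I$, and an independent $\xi$ as in Lemma 2.2. Let $w=\chi_I(\xi)\mathbf 1\{s\xi=z\}$. That lemma gives $\mathbb E[w\mid x]=t\,\mathbf 1\{x_I=z\}$. Since $\varphi$ is constant where $x_I=z$,
$$|\mathbb E[w\varphi(x)]|=t\Pr\nolimits_D(x_I=z).$$
Conditioning on $(s,\xi)$ instead gives
$$|\mathbb E[w\varphi(x)]|=|\mathbb E[w\,B_D(\varphi\mid S_s)]|\le\beta\Pr(s\xi=z).$$
Given $x$, the coordinates of $s\xi$ are independent with means $\rho_i^2x_i$, so $\Pr(s\xi=z)=Q$. ∎

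*Proof of Theorem 3.2.* In each part, take $r$ attaining the relevant minimum in (2). Then $t>2q$, and it suffices to show that $\beta\ge t$.

(a) Every pair $([n],z)$ is a certificate. As $z$ varies, both $Q$ and $\Pr_D(x=z)$ sum to $1$. Summing the inequality of Lemma 3.4 over $z$ gives $\beta\ge t$.

(b) Let $z=x^*_I$. As $D$ is a product distribution, $z$ is a most likely value of $x_I$. The quantity $Q$ is a convex combination of the numbers $\Pr_D(x_I=z')$, with weights $\prod_i(1+\rho_i^2z_i'z_i)/2$. Hence $Q\le\Pr_D(x_I=z)$. This probability is positive, so Lemma 3.4 gives $\beta\ge t$.

(c) By splitting subcubes, we may assume that every certificate in the partition has $|I|=d$. Define the distance from $x$ to $(I,z)$ as the number of $i\in I$ with $x_i\ne z_i$. Let $N_\ell(x)$ be the number of certificates in the partition at distance $\ell$ from $x$.

If we flip each coordinate of $x$ independently with probability $\epsilon$, the result lies in exactly one subcube of the partition. Therefore
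$$\sum_{\ell=0}^dN_\ell(x)\,\epsilon^\ell(1-\epsilon)^{d-\ell}=1\qquad\text{for all }\epsilon\in[0,1].$$
The polynomials $\epsilon^\ell(1-\epsilon)^{d-\ell}$ are linearly independent. Comparing with the binomial theorem shows that $N_\ell(x)=\binom d\ell$ for every $x$.

Let $(r_1,\dots,r_d)$ attain $X_d$, with corresponding $\rho_1,\dots,\rho_d$. Define a probability distribution on subsets $J\subseteq[d]$ by
$$p(J)=\prod_{j\in J}\frac{1-\rho_j^2}2\prod_{j\notin J}\frac{1+\rho_j^2}2,$$
and let $p_\ell=\sum_{|J|=\ell}p(J)$.

For each certificate $(I,z)$ in the partition, choose a uniformly random bijection $\tau:I\to[d]$, and apply Lemma 3.4 with $r_{\tau(i)}$ tests of $v_i$. Neither $\beta$ nor $t$ depends on these choices. If $x$ is at distance $\ell$ from $(I,z)$, then the product in the definition of $Q$ has average $p_\ell/\binom d\ell$ over $\tau$. Averaging over $\tau$ and summing over the partition gives
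$$t\ \le\ \beta\;\mathbb E_{x\sim D}\sum_{\ell=0}^dN_\ell(x)\frac{p_\ell}{\binom d\ell}=\beta.\qquad∎$$

*Proof of Theorem 3.3.* If flipping a single variable always changes $\varphi$, then it never changes $\varphi\chi$, so $\varphi=\pm\chi$. Every other formula thus has a certificate with $I=[n]\setminus\{i\}$ for some $i$. Under $D_u$ every assignment is most likely, so Theorem 3.2(b) gives $\mathrm{cpl}_{D_u}(\varphi)\le X_{[n]\setminus\{i\}}$. The formula $\chi_{[n]\setminus\{i\}}$ attains this bound, which proves the equality.

Let $r$ attain $X_{[n]}$ in (2). The product there is positive, so every $r_i\ge1$. Dropping a factor cannot decrease the product, so
$$X_{[n]\setminus\{i\}}\le X_{[n]}-r_i<X_{[n]}.$$
With equal accuracies we may drop the largest $r_i$, which is at least $X_n/n$. ∎

Uniqueness also holds under any fixed prior of full support, once the agent must be sufficiently sure.

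**Corollary 3.5.** *Suppose that $D$ has full support and all $\alpha_i<\frac12$. For all $q$ sufficiently close to $\frac12$, the only formulae that maximise $\mathrm{cpl}_D$ are $\pm\chi$.*

*Proof.* Put $\delta=1-2q$, and display the dependence on $\delta$. The condition in (2) requires each $1-c_i(r_i)$ to be less than $\delta$, and it holds if each is less than $\delta/n$. Since $1-c_i(r)=2/(1+e^{2r\theta_i})$,
$$X_I(\delta)=\ln(1/\delta)\sum_{i\in I}\frac1{2\theta_i}+O(1)\qquad(\delta\to0).$$
Let $\Lambda=\max_xD(x)/\min_xD(x)$. The posterior probabilities of an event under $D$ and $D_u$ differ by a factor of at most $\Lambda$. The same is then true of $1-|B|$, which is twice the probability of the less likely truth value. For $\varphi\neq\pm\chi$ and $\delta\le1/\Lambda$, this and Theorem 3.3 give
$$\mathrm{cpl}_D(\varphi;\delta)\le\max_iX_{[n]\setminus\{i\}}(\delta/\Lambda),\qquad \mathrm{cpl}_D(\chi;\delta)\ge X_{[n]}(\Lambda\delta).$$
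The second bound exceeds the first for small $\delta$. ∎

The next example marks the limits of these results.

**Example 3.6.** Let $n=2$ and $q=0.315$. The calculations are in Appendix A.

1. If the variables are independently true with probability $9/10$, then $v_1\wedge v_2$ is strictly harder than $v_1\oplus v_2$. So Corollary 3.5 does not extend to all $q$.
2. If they are independently true with probability $3/4$, and $\alpha_1=\alpha_2=2/5$, then $\mathrm{cpl}_D(v_1\wedge v_2)=X_2$. So the strict inequality of Theorem 3.3 does not extend to all priors.
3. If false positives and false negatives may have different probabilities, then $v_1\wedge v_2$ can be strictly harder than $v_1\oplus v_2$ even under $D_u$. □

Soloviev and Halpern prove their theorem by making the formula antisymmetric in one variable at a time. That argument uses the symmetry of $D_u$ and does not give strictness. The exponent comparison in Corollary 3.5 is in the spirit of their analysis of long test-outcome sequences [8, Appendix B].

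The option to abstain resembles postselection. Cade [1] shows that, for exact queries and zero error, postselected query complexity equals certificate complexity, by choosing a certificate at random and checking it. Part (c) of Theorem 3.2 averages over certificates in a similar way, but must account for those that pass because of noise. Kothari [5] shows that partition width can be almost quadratically smaller than decision-tree depth, so (c) is stronger than the corresponding statement for trees.

## 4 Payoff as a measure of complexity

Test complexity records only when the optimal payoff becomes positive. We now compare the payoffs themselves, so adaptivity matters. From here on, $0<\alpha_i<\frac12$.

We allow any finite set of final actions, where action $a$ pays $u(a,y)$ if the formula has truth value $y$. The best expected payoff at bias $\mu$ is the convex function
$$U(\mu)=\max_a\Big[\frac{1+\mu}2u(a,1)+\frac{1-\mu}2u(a,-1)\Big].$$
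Call $u$ *symmetric* if every action $a$ has a counterpart $\bar a$ with $u(\bar a,y)=u(a,-y)$ for both $y$. Then $U$ is even, and hence nondecreasing on $[0,1]$. The game of Section 2 is symmetric, with or without the option to abstain.

Let $\mathrm{Val}_k(\varphi,D)$ be the optimal expected payoff with $k$ tests, and let $V_k^*=\mathrm{Val}_k(\chi,D_u)$. Note that $V_0^*=U(0)$.

**Theorem 4.1.** *Let $u$ be symmetric, let $k\ge0$, and let $\varphi$ be a formula in $n$ variables.*

*(a) There is a strategy for $\varphi$ whose expected payoff is $V_k^*$ on every assignment. Hence $\mathrm{Val}_k(\varphi,D)\ge V_k^*$ for every prior $D$.*

*(b) If $\varphi\ne\pm\chi$ and $V_k^*>V_0^*$, there is a strategy whose expected payoff exceeds $V_k^*$ on every assignment. Hence $\mathrm{Val}_k(\varphi,D)>V_k^*$ for every prior $D$.*

The proof performs the tests of an optimal strategy for XOR and changes only the final action. Call a deterministic testing rule *sign-blind* if its next test depends only on the margins and the number of tests remaining. We need two lemmas about such rules.

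**Lemma 4.2.** *If $u$ is symmetric, some optimal strategy for $(\chi,D_u)$ has a sign-blind testing rule.*

*Proof.* Under $D_u$, the posterior is determined by the vector $m\in\mathbb Z^n$ of net counts. With $\mathbf e_i$ the $i$th unit vector, the expected value of a function $F$ after one more test of $v_i$ is
$$(P_iF)(m)=\sum_{\eta=\pm1}\frac{1+\eta\tanh\theta_i\tanh(m_i\theta_i)}2\,F(m+\eta\mathbf e_i).$$
By backward induction, the optimal payoff $V_j(m)$ with $j$ tests remaining satisfies
$$V_0(m)=U\Big(\prod_i\tanh(m_i\theta_i)\Big),\qquad V_{j}=\max_iP_iV_{j-1}. \tag{3}$$
As $U$ is even, $V_0$ is unchanged by negating any coordinate. Each $P_i$ preserves this property, and so does taking maxima. The least maximising index in (3) therefore depends only on $j$ and the margins. ∎

At the end of testing, let $r_i=|m_i|$. Let $s_i$ be the sign of $m_i$, or an independent fair sign if $m_i=0$. As before, put $\rho_i=c_i(r_i)$ and $t=\prod_i\rho_i$. These quantities are now random.

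The next lemma is an adaptive form of the classical fact that the absolute value of a simple biased random walk has the same law for both directions of the drift.

**Lemma 4.3.** *Under a sign-blind rule, the distribution of $r$ given $x$ is the same for all $x$. Given $x$ and $r$, the vector $s$ is a $\rho$-copy of $x$.*

*Proof.* A test of $v_i$ returns $\eta$ with probability $e^{\theta_i\eta x_i}/(2\cosh\theta_i)$. So a sequence $S$ that is consistent with the rule, tests $v_{i_1},\dots,v_{i_k}$, and has net counts $m$ has probability
$$w(S)\prod_ie^{\theta_im_ix_i},\qquad\text{where } w(S)=\prod_{j=1}^k\frac1{2\cosh\theta_{i_j}}.$$
Negating all outcomes for one variable leaves every intermediate margin unchanged. It is therefore a bijection on the sequences consistent with the rule, and it preserves $w$. Thus the sum of $w(S)$ over consistent sequences with net counts $m$ depends only on $r$. Including the fair signs, we get
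$$\Pr(r,s\mid x)=W(r)\prod_ie^{\theta_ir_is_ix_i}=\Big(W(r)\prod_i2\cosh(r_i\theta_i)\Big)\prod_i\frac{1+\rho_is_ix_i}2$$
for some function $W$. The last product is the distribution of a $\rho$-copy of $x$, and the factor before it depends only on $r$. ∎

*Proof of Theorem 4.1.* Use the testing rule of Lemma 4.2. The final bias of $\chi$ under $D_u$ is $t\chi(s)$, so $V_k^*=\mathbb E\,U(t)$. By Lemma 4.3, this expectation is the same on every assignment.

We first describe how to use a noisy verdict. Suppose that, given $x$ and $r$, the agent has a sign $y$ of mean $\mu\varphi(x)$, where $\mu\in[0,1]$ depends only on $r$. Let $a$ attain the maximum in $U(\mu)$. She plays $a$ if $y=1$ and $\bar a$ if $y=-1$. Her payoff is $u(a,y\varphi(x))$, whose conditional expectation is $U(\mu)$.

(a) The agent draws $\xi$ as in Lemma 2.2 and sets
$$y=\chi(\xi)\,\varphi(s\xi). \tag{4}$$
By Lemmas 4.3 and 2.2, $\mathbb E[y\mid x,r]=t\varphi(x)$. She therefore earns $\mathbb E\,U(t)=V_k^*$ on every $x$.

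(b) When $t=0$, she acts as in (a). For $r$ with $t>0$, define
$$h_r(s)=\mathbb E_\xi[\chi(\xi)\varphi(s\xi)]=\chi(s)\,\mathbb E_\xi[(\chi\varphi)(s\xi)],\qquad \kappa_r=\max_s|h_r(s)|.$$
Every $\rho_i<1$, so $s\xi$ takes every value with positive probability. Since $\chi\varphi$ is not constant, $\kappa_r<1$. Also $\kappa_r\ge t$, because $\mathbb E[h_r(s)\mid x,r]=t\varphi(x)$.

She now draws a sign $y$ with mean $h_r(s)/\kappa_r$. Then $\mathbb E[y\mid x,r]=(t/\kappa_r)\varphi(x)$, so her conditional payoff is $U(t/\kappa_r)$. By convexity,
$$U(t/\kappa_r)-U(0)\ \ge\ \frac{U(t)-U(0)}{\kappa_r}.$$
Thus $U(t/\kappa_r)\ge U(t)$, with strict inequality whenever $U(t)>U(0)$. That event has positive probability on every $x$, since $\mathbb E\,U(t)=V_k^*>U(0)$. ∎

**Corollary 4.4.** *Suppose that the agent must guess.*

*(a) The least budget that allows a positive expected payoff is maximised, over all formulae and priors, by $(\chi,D_u)$.*

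*(b) Let $\mathrm{err}_k(\varphi)$ be the minimum, over randomised strategies with $k$ tests, of the largest error probability on any assignment. If $k\ge n$ and $\varphi\ne\pm\chi$, then $\mathrm{err}_k(\varphi)<\mathrm{err}_k(\chi)$.*

*Proof.* Part (a) follows directly from Theorem 4.1(a). For (b), pay $1$ for a correct guess and $0$ for a wrong one. Testing each variable once shows that $V_k^*\geq(1+\prod_i2\alpha_i)/2>V_0^*$. By Theorem 4.1(b), $\mathrm{err}_k(\varphi)<1-V_k^*$. Worst-case error is at least average error under $D_u$, so $1-V_k^*\le\mathrm{err}_k(\chi)$. ∎

Since $\mathrm{Val}_k$ is a maximum of finitely many polynomials in $\vec\alpha$, the inequality in Theorem 4.1(a) extends by continuity to all $\alpha_i\in[0,\frac12]$. Hence so does Corollary 4.4(a).

The game with compulsory guessing is the noisy decision tree model of Feige, Raghavan, Peleg, and Upfal [2]. They show that parity needs $\Theta(n\log n)$ queries at constant noise and error, so it is hardest up to a constant factor. Gu, Li, and Xu [3] prove the same lower bound for all functions of total influence $\Omega(n)$. They later prove an $\Omega(K\log K)$ bound for total influence $K$ [4]. Bounds of this kind do not separate parity from a random function. Corollary 4.4 separates it from every function except its negation, and we know of no earlier exact comparison of this kind.

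For the uniform prior and a fixed $\rho$, it is standard that $\mathbb E[\varphi(x)\varphi(s)]=\sum_I\hat\varphi(I)^2\prod_{i\in I}\rho_i\ge t$; see O'Donnell [6, Chapter 2]. That inequality concerns an average over assignments. Using (4) in place of $\varphi(s)$ gives a guarantee on each assignment, which is what arbitrary priors require.

## 5 Finding the optimal strategy

The rule of Lemma 4.2 comes from backward induction over a very large state space. With equal accuracies, there is an explicit one. The *least-margin rule* always tests a variable of smallest margin, breaking ties by index. It is sign-blind.

**Theorem 5.1.** *Suppose that all accuracies are equal. For every budget and every payoff function $u$, symmetric or not, the least-margin rule followed by a best final action is optimal for $(\chi,D_u)$.*

*Proof sketch.* With one test left, testing a variable of smaller margin spreads the final bias more widely around the same mean. This helps because $U$ is convex. With more tests left, we use an interchange argument of the kind familiar from scheduling and bandit problems. The complete proof is in Appendix B. ∎

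**Corollary 5.2.** *With equal accuracies, the following strategy earns exactly $V_k^*$ in $G(\varphi,D,k,\vec\alpha,g,b)$, for all $\varphi$ and $D$: test by the least-margin rule, guess the value $y$ in (4) if $t>2q$, and abstain otherwise.*

*Proof.* By Theorem 5.1, the least-margin rule can be used in the proof of Theorem 4.1(a). By (1), the stated final action is the one used there. ∎

This strategy does not need to know $D$. It uses polynomially many arithmetic operations and biased coin flips in $n$ and $k$, and it evaluates $\varphi$ once. By comparison, the heuristics of [8, Section 3] compute a posterior over all $2^n$ assignments. Our strategy may be far from optimal for an easy formula, but no larger payoff can be guaranteed for all formulae and priors.

Theorem 5.1 also lets us treat asymmetric payoffs, as when approving a faulty device costs more than rejecting a good one. The prior probability of the formula now matters, so we compare instances in which it is the same.

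**Corollary 5.3.** *Suppose that all accuracies are equal, and let $u$ be arbitrary. Given $\varphi$ and $D$, put $\lambda=\mathbb E_D\varphi$ and $D_\lambda(x)=2^{-n}(1+\lambda\chi(x))$. Then, for all $k$,*
$$\mathrm{Val}_k(\varphi,D)\ge\mathrm{Val}_k(\chi,D_\lambda).$$

*Proof.* Every strategy earns the same for $(\chi,D_\lambda)$ with payoffs $u$ as for $(\chi,D_u)$ with payoffs $(1+\lambda y)u(a,y)$. By Theorem 5.1, some optimal strategy for $(\chi,D_\lambda)$ therefore uses the least-margin rule and then an action $a(t\chi(s))$ that depends only on $t\chi(s)$.

For $(\varphi,D)$, use the same rule and play $a(ty)$, with $y$ as in (4). In both games, the truth value has mean $\lambda$. By Lemma 4.3, $r$ is independent of it and has the same law in both games. Given $r$ and the truth value, the reported sign ($\chi(s)$ or $y$) has mean $t$ times the truth value. The two payoffs thus have the same distribution. ∎

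## 6 Conclusion

XOR under the uniform prior is the worst case of the information-acquisition game, in both test complexity and payoff. Under that prior, the next hardest formula in test complexity is an XOR with one variable fewer. With equal accuracies, a simple rule attains the worst-case optimal payoff on every formula.

Three questions remain open. We do not know whether Corollary 5.3 holds for unequal accuracies. We also do not know whether Theorem 3.2(c) has an analogue for payoffs, even for decision trees. The obstacle is that the least-margin rule returns to earlier variables, and in a tree this can make later tests irrelevant. Finally, Example 3.6 shows that unequal rates of false positives and false negatives change which formula is hardest, and it would be interesting to identify the hardest one in that setting.

## A Calculations for Example 3.6

With $q=0.315$, a guess is profitable exactly when the posterior probability of the formula lies outside $[0.185,0.815]$.

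1. Before any test, $\Pr(v_1\oplus v_2)=0.18$ and $\Pr(v_1\wedge v_2)=0.81$. So the XOR has test complexity $0$ and the conjunction does not.

2. Here $c_i(1)=0.8$ and $0.8^2>2q$, so $X_2=2$. The conjunction has prior probability $9/16$. One test moves the probability of the tested variable to $27/28$ or $1/4$, and that of the conjunction to $81/112$ or $3/16$. All three probabilities of the conjunction lie in the interval, so its test complexity is at least $2$. By Theorem 3.2(a), it is exactly $2$.

3. Let a test report "true" with probability $0.09$ if the variable is true, and $0.01$ if it is false. One such report for each variable gives each posterior probability $9/10$, and gives the XOR probability $0.18$. So the XOR has test complexity at most $2$.

   After at most two tests, each variable is true with probability at least $91^2/(91^2+99^2)>0.45$, so the conjunction has probability above $0.2$. Its probability is at most $1/2$ if some variable is untested, and at most $0.81$ otherwise. Its test complexity is therefore at least $3$.

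## B Proof of Theorem 5.1

Write $\theta$ for the common value of the $\theta_i$, and $c(r)=\tanh(r\theta)$. The recursion (3) holds for every $u$. It suffices to show that, for all $j\ge1$, all $m$, every index $i$ minimising $|m_i|$, and every $l\ne i$,
$$(P_iV_{j-1})(m)\ge(P_lV_{j-1})(m). \tag{5}$$

**Equal margins.** Suppose that $|m_i|=|m_l|$. Let $\Gamma:\mathbb Z^n\to\mathbb Z^n$ swap coordinates $i$ and $l$, and also negate both if $m_i\ne m_l$. Then $\Gamma m=m$ and $V_0\circ\Gamma=V_0$. The map $\Gamma$ interchanges the transition laws of $P_i$ and $P_l$ and preserves the others. By (3), $V_h\circ\Gamma=V_h$ for all $h$, so (5) holds with equality.

We now assume that $|m_i|<|m_l|$ and use induction on $j$.

**One test remaining.** Let $\mu=\prod_h\tanh(m_h\theta)$ be the current bias, and let $Z_h$ be the bias after one more test of $v_h$. By the tower property, $\mathbb EZ_h=\mu$. We must show that $\mathbb E\,U(Z_i)\ge\mathbb E\,U(Z_l)$.

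If $m_i=0$, then $\mu=0$ and $Z_l=0$, so the claim is Jensen's inequality.

Otherwise $\mu\ne0$. Put $r=|m_i|$ and $r'=|m_l|$. The two values of $Z_i/\mu$ are $c(r\pm1)/c(r)$, and those of $Z_l/\mu$ are $c(r'\pm1)/c(r')$. The function $c$ is positive, increasing and concave on $(0,\infty)$, hence log-concave, and $c(0)=0$. Since $1\le r<r'$,
$$\frac{c(r-1)}{c(r)}\le\frac{c(r'-1)}{c(r')}<1<\frac{c(r'+1)}{c(r')}\le\frac{c(r+1)}{c(r)}.$$
So both values of $Z_l$ lie between the two values of $Z_i$. Let $L$ be the affine function that agrees with $U$ at the two values of $Z_i$. By convexity, $U\le L$ between them, and
$$\mathbb E\,U(Z_l)\le\mathbb E\,L(Z_l)=L(\mu)=\mathbb E\,L(Z_i)=\mathbb E\,U(Z_i).$$

**More tests remaining.** Let $j\ge2$. Margins are integers, so $i$ still has the smallest margin, possibly with ties, at both $m+\mathbf e_l$ and $m-\mathbf e_l$. By the induction hypothesis, $V_{j-1}=P_iV_{j-2}$ at these two points. The operators $P_i$ and $P_l$ commute, because each changes only its own coordinate, with probabilities that depend only on that coordinate. Finally, $P_lV_{j-2}\le V_{j-1}$ everywhere by (3). Therefore
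$$(P_lV_{j-1})(m)=(P_lP_iV_{j-2})(m)=(P_iP_lV_{j-2})(m)\le(P_iV_{j-1})(m).$$
This proves (5), and with it the theorem. ∎
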